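# On the cost of exact steps in inexact SQP methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

SQP methods with approximate constraint Jacobians may have to fall back on exact steps. We count the Jacobian-vector and vector-Jacobian products that this takes, in exact arithmetic and with all other work free. Suppose that the linearized inequalities form $B\ge2$ known blocks of $a$ rows, that only one block is active at the projection onto their feasible set, and that there are at least $3aB$ variables. Then the randomized complexity of computing this projection exactly is $\Theta(a\log B)$. The upper bound does not depend on conditioning. The lower bound uses ill-conditioned instances, and it holds even if an approximate Jacobian of any fixed relative accuracy is supplied. Without such an approximation, a deterministic method can save at most one product over forming the Jacobian in the worst case, even if a single constraint is active.

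## 1 Introduction

Consider the nonlinear program

$$\min_{x\in\mathbb R^N} f(x)\quad\text{subject to}\quad c(x)\le0 \tag{1}$$

with smooth functions $f:\mathbb R^N\to\mathbb R$ and $c:\mathbb R^N\to\mathbb R^P$. At an iterate $x_k$, put $A:=-\nabla c(x_k)^\top$ and $b:=c(x_k)$. The standard normal step of a composite-step method is the solution $s_*$ of

$$\min_{s\in\mathbb R^N}\ \tfrac12\|s\|^2\quad\text{subject to}\quad As\ge b. \tag{2}$$

Walther and Biegler [13] showed that the trust-region SQP-filter method of [8] can be run with an approximation of $A$ and exact products with $A$ and $A^\top$. Their analysis relies on an *Improvement Algorithm*, which must make exact steps available after a bounded number $K$ of iterations. Near critical points it must also make the criticality measure exact, and the measure [13, (15)] is again a projection. Their implementation forms $A$, which takes $\min\{N,P\}$ products. They leave cheaper strategies for future work.

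The natural place to look for savings is a problem with many inequalities of which few are active. An example is a problem with $B$ scenarios or time points, each contributing $a$ inequalities, of which only one scenario is binding. We prove the following.

- A randomized algorithm solves (2) exactly with $O(a\log B)$ expected products, whatever the conditioning (Theorem 3.2).
- If $N\ge3aB$, any randomized algorithm needs $\frac a{20}\lfloor\log_2B\rfloor$ products in the worst case just to name the active block. An approximate Jacobian of fixed relative accuracy does not help (Theorem 4.7). This is the main result.
- A deterministic algorithm that starts without an approximation of $A$ needs $\min\{N,P-1\}$ products in the worst case to reduce the linearized violation at all. This holds even with one active constraint (Theorem 5.1).

By contrast, a step with relative error $\varepsilon$ costs only $O(a+\log B+\log(1/\varepsilon))$ products (Remark 3.3). Thus the costs of finding the block and of solving on it add for approximate steps, but multiply for exact steps.

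Lower bounds on products are known for linear systems [1, 6]. They are at most linear in the number of unknown multipliers, which here is $a$. For systems of inequalities and matrix games, Kornowski and Shamir [11] and Karmarkar, O'Carroll and Sidford [10] determined the deterministic complexity, up to logarithms, in terms of the margin or accuracy. Wu and Fang [14] gave randomized lower bounds for such games. These results do not restrict the number of active constraints.

Our algorithm combines the iterative Hessian sketch of Pilanci and Wainwright [12] with random elimination in the spirit of Clarkson [4] and Chan [2]. Unlike Clarkson's method, it does not need all subsystems to have small bases. The use of Wishart matrices and rotational invariance in Sect. 4 follows [1, 3, 6]. Sect. 5 adapts the telescoping rank-one construction of [11].

Sect. 2 fixes the model of computation, and Sect. 3 presents the algorithm. The randomized and deterministic lower bounds are proved in Sects. 4 and 5. Sect. 6 draws conclusions and lists what remains open.

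## 2 The product setting

**Definition 2.1 (Products).** *An algorithm is given $b$ and may adaptively request forward products $Av$ and adjoint products $A^\top w$. Each counts as one product. Arithmetic is exact, and all other measurable computation is free.*

For the lower bounds one may take $c(x)=b-Ax$ and $x_k=0$, so that evaluating $c$ amounts to a forward product. Any QP with these constraints and a known strictly convex quadratic objective takes the form (2) after a change of variables that costs one product.

**Assumption 2.2 (Candidate Sets).** *Problem (2) is feasible. A family $\mathcal J$ of $B$ subsets of $\{1,\dots,P\}$, each of size at most $a$, is known. Some multiplier vector of (2) has its support in a member $J_*$ of $\mathcal J$.*

**Definition 2.3 (Block Instances).** *A block instance satisfies Assumption 2.2 with $P=aB$ and with $\mathcal J$ the partition into consecutive blocks of size $a$. It is nondegenerate if the constraints active at $s_*$ are exactly those of one block, with linearly independent gradients and positive multipliers.*

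The dual of (2) minimizes $\varphi(\lambda):=\frac12\|A^\top\lambda\|^2-b^\top\lambda$ over $\lambda\ge0$. Its optimal value is $\varphi_*=-\frac12\|s_*\|^2$, and for $\lambda\ge0$

$$\operatorname{gap}(\lambda):=\varphi(\lambda)-\varphi_*=\tfrac12\|A^\top\lambda-s_*\|^2+(As_*-b)^\top\lambda\ \ge\ \tfrac12\|A^\top\lambda-s_*\|^2. \tag{3}$$

We write $g(J)$ for the least gap among vectors $\lambda\ge0$ supported in $J$. Thus $g(J_*)=0$.

## 3 A Randomized Improvement Algorithm

Let $G\in\mathbb R^{N\times m}$ have independent $\mathcal N(0,1/m)$ entries, where

$$m:=\Big\lceil625\big(\sqrt{2a}+\sqrt{2\ln(20B^2)}\big)^2\Big\rceil=O(a+\log B).$$

Given $AG$, a vector $\bar\lambda$, and the products $\bar s=A^\top\bar\lambda$ and $A\bar s$, we can evaluate the model

$$\hat\varphi(\lambda):=\varphi(\bar\lambda)+(A\bar s-b)^\top(\lambda-\bar\lambda)+\tfrac12\|(AG)^\top(\lambda-\bar\lambda)\|^2 .$$

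**Algorithm I: Exact Step from Products**

0. **Sketch.** Draw $G$, compute $AG$, and set $\mathcal C=\mathcal J$.
1. **Trial set.** Draw $I$ uniformly from $\mathcal C$ and read its rows by adjoint products. Solve (2) with these constraints only, obtaining $\bar s$ and multipliers $\bar\lambda$ supported in $I$.
2. **Feasibility test.** Compute $A\bar s$. If $A\bar s\ge b$, return $\bar s$.
3. **Elimination.** For $J\in\mathcal J$ let $q_J$ be the infimum of $\hat\varphi$ over $\lambda\ge0$ supported in $J$. Delete from $\mathcal C$ every $J$ with $q_J>\frac12\big(\varphi(\bar\lambda)+\min_{J'\in\mathcal J}q_{J'}\big)$.
4. **Restart test.** If $\mathcal C$ is empty, or $\lceil4(1+\ln B)\rceil$ trial sets have been used with this sketch, go to 0. Otherwise go to 1.

**Lemma 3.1 (Model Error).** *Let Assumption 2.2 hold. With probability at least $9/10$ over $G$, all $\lambda,\bar\lambda\ge0$ supported in members of $\mathcal J$ satisfy*

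$$|\hat\varphi(\lambda)-\varphi(\lambda)|\le\tfrac16\big(\operatorname{gap}(\lambda)+\operatorname{gap}(\bar\lambda)\big). \tag{4}$$

**Proof:** On a fixed subspace of dimension $k\le m$, the singular values of $G^\top$ lie within $(\sqrt k+t)/\sqrt m$ of $1$ with probability at least $1-2e^{-t^2/2}$ [5, Theorem II.13]. Apply this with $t^2=2\ln(20B^2)$ to the spans of the rows in $I\cup J$, for $I,J\in\mathcal J$. With probability at least $9/10$, we get $\big|\|G^\top x\|^2-\|x\|^2\big|\le\|x\|^2/12$ on all these spans.

For $x=A^\top(\lambda-\bar\lambda)$, the left side of (4) is then at most $\|x\|^2/24$. By (3), $\|x\|^2\le4(\operatorname{gap}(\lambda)+\operatorname{gap}(\bar\lambda))$. □

**Theorem 3.2 (Upper Bound).** *Under Assumption 2.2, Algorithm I terminates almost surely and returns $s_*$. The expected number of products is $O(a\log(2B))$.*

**Proof:** A returned point is feasible and solves a relaxation of (2), so it equals $s_*$.

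Fix a sketch for which (4) holds, and suppose that the test in Step 2 fails. Then $D:=\operatorname{gap}(\bar\lambda)=g(I)$ is positive by (3), and

$$\tfrac56g(J)-\tfrac16D\ \le\ q_J-\varphi_*\ \le\ \tfrac76g(J)+\tfrac16D .$$

Hence the threshold in Step 3 lies between $\varphi_*+5D/12$ and $\varphi_*+7D/12$. The set $J_*$ is kept, and every $J$ with $g(J)\ge g(I)$ is deleted.

If $I$ has rank $k$ when $\mathcal C$ is ordered by $g$, at most $k-1$ sets remain. Since $k$ is uniform, induction on $|\mathcal C|$ bounds the expected number of trials without restarts by $\sum_{k\le B}1/k\le1+\ln B$. By Markov's inequality, each sketch leads to termination with probability at least $\frac9{10}\cdot\frac34$. Each sketch accounts for at most $m+(a+1)\lceil4(1+\ln B)\rceil$ products. □

**Remark 3.3 (Inexact Steps).** The iteration of [12] gives the following comparison. Start from $\bar\lambda=0$, and repeatedly replace $\bar\lambda$ by a minimizer of $\hat\varphi$ over nonnegative vectors supported in a member of $\mathcal J$. Under (4), the new gap $D'$ satisfies $\frac56D'-\frac16D\le\frac16D$, so $D'\le\frac25D$. Each iteration costs two products. By (3), with probability at least $9/10$, a total of $O(a+\log B+\log(1/\varepsilon))$ products gives $\|\bar s-s_*\|\le\varepsilon\|s_*\|$.

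## 4 Lower bound analysis

We place the blocks at the leaves of a binary tree, with blocks in the same subtree almost equal. Learning which child of a node leads to the active block will require about $a/2$ queries concentrated on the subtree of that node. With probability about $1/2$, at least half of these queries are useless at the next level. Throughout, $h:=\lceil a/2\rceil$.

### 4.1 A single level

Let $\mathcal K\subsetneq\mathbb R^n$ be a subspace, let $X\in\mathbb R^{n\times a}$ have rank $a$ and range in $\mathcal K$, and let $\alpha\in(0,1)$.

**Definition 4.1 (Concentration).** *For a subspace $W\subset\mathbb R^n$, let $d(W)$ be the largest dimension of a subspace of $W$ whose nonzero elements satisfy $\operatorname{dist}(w,\mathcal K)<\alpha\|w\|$.*

This is the number of positive eigenvalues of the form $\alpha^2\|w\|^2-\operatorname{dist}(w,\mathcal K)^2$ on $W$. Therefore $\dim(W\cap\mathcal K)\le d(W)$, and adding a vector to $W$ raises $d$ by zero or one. Moreover, $d(W)<h$ is a closed condition on orthonormal bases of $W$.

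Let $\omega=(\Gamma,\lambda,\xi)$ be random, with a continuous density on an open subset of $\operatorname{Sym}_n\times(1,2)^a\times\mathcal K^\perp$. For a parameter $\vartheta=(\Theta,\zeta)\in\mathbb R^{n\times a}\times\mathbb R^n$, put $X_\vartheta:=X+\Theta$. An *observer*, who is not told $\vartheta$, receives

$$\beta=\Gamma X_\vartheta\lambda-\xi-\zeta \tag{5}$$

and then adaptively requests products $\Gamma w$. The observer is *cautious* if the span $W$ of its answered queries always satisfies $d(W)<h$. We shall show that no cautious observer can detect a small $\vartheta$.

We may take the queries $w_1,w_2,\dots$ to be orthonormal, with spans $W_k$. By symmetry of $\Gamma$, the component of $\Gamma w_k$ in $W_{k-1}$ is already known. So let the observer choose a matrix $U_k$ whose columns form an orthonormal basis of $W_{k-1}^\perp$ beginning with $w_k$, and let it receive $y_k=U_k^\top\Gamma w_k$. For fixed $U_1,\dots,U_k$, the map $\Gamma\mapsto(y_1,\dots,y_k)$ is onto.

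A *history* is a tuple $H=(U_1,\dots,U_k;\beta,y_1,\dots,y_k)$ with $d(W_k)<h$. For each $k$, the admissible sequences $(U_1,\dots,U_k)$ form a compact set.

**Definition 4.2 (Regular Points).** *The point $\omega$ is regular for $(\vartheta,W)$ if*

- *(R1) $X_\vartheta\lambda\notin W$, and*
- *(R2) no nonzero $w\in W\cap\mathcal K$ satisfies $X_\vartheta^\top\Gamma w=0$.*

Condition (R2) says that $w\mapsto(\Pi_{\mathcal K^\perp}w,\ X_\vartheta^\top\Gamma w)$ is injective on $W$, where $\Pi$ denotes orthogonal projection. Hence regularity is an open condition in $\vartheta$, $\omega$ and the basis of $W$. It passes to subspaces of $W$.

We use the elementary fact that, for a subspace $Y$ and a vector $x\notin Y$,

$$\{Sx:\ S=S^\top,\ S|_Y=0\}=Y^\perp. \tag{6}$$

At a regular point, the map $\Phi:\omega\mapsto(\beta,y_1,\dots,y_k)$ is a submersion. Indeed, by (6) and (R1), the variations of $\omega$ that fix the $y_i$ move $\beta$ through $W_k^\perp+\operatorname{range}(\Gamma X_\vartheta)+\mathcal K^\perp$. This space is $\mathbb R^n$ by (R2).

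Let $\mu_{\vartheta,H}$ be the coarea measure [7, Sect. 3.2] on the regular part of the fiber of $\Phi$ specified by $H$. It is surface measure weighted by the density of $\omega$ divided by $\det(D\Phi\,D\Phi^\top)^{1/2}$. In a local chart whose first coordinates are $\Phi$, it is simply a slice of the density. Write $M(\vartheta,H)\in[0,\infty]$ for its mass. We need two properties.

**(M1)** $M$ is lower semicontinuous in $(\vartheta,H)$. To see this, take a continuous cutoff with compact support in the regular set. By the implicit function theorem, its integral is continuous near the given $(\vartheta,H)$. Now let the cutoffs increase to one.

**(M2)** For every $H$ and every admissible next choice $U$, the measure $\int\mu_{\vartheta,(H,U,y)}\,dy$ is the restriction of $\mu_{\vartheta,H}$ to the points that remain regular after the new query. Likewise, $\int\mu_{\vartheta,\beta}\,d\beta$ is the law of $\omega$ restricted to the points regular for $W=\{0\}$. Both statements are Fubini's theorem in the charts above.

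**Lemma 4.3 (Regularity Persists).** *Let $\vartheta=0$. For every history $H$ and every admissible next query, $\mu_{0,H}$-almost every point remains regular.*

**Proof:** Let $W\subset W'$ be the spans before and after the query. Put $k_0=\dim(W\cap\mathcal K)$ and $k_1=\dim(W'\cap\mathcal K)$, so that $k_0\le k_1\le h-1$. Write $x=X\lambda$.

The history fixes $\beta$ and $\Gamma|_W$. Thus, on the fiber, $(\lambda,\xi)$ lies in the affine space

$$\mathcal A=\{(\lambda,\xi)\in\mathbb R^a\times\mathcal K^\perp:\ (\Gamma w)^\top X\lambda-w^\top\xi=w^\top\beta\ \text{ for all }w\in W\}.$$

By (6) and (R1), the projection of the regular fiber to $\mathcal A$ is a submersion. For fixed $(\lambda,\xi)$, the matrix $\Gamma$ ranges over an open subset of an affine space. The directions of that space are the symmetric matrices vanishing on $Y:=W+\operatorname{span}x$. It therefore suffices to prove regularity for almost every $(\lambda,\xi)\in\mathcal A$ and then for almost every such $\Gamma$.

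*Condition (R1).* Given $\lambda$, the equations of $\mathcal A$ can be solved for $\xi$ exactly when they hold for $w\in W\cap\mathcal K$. So the projection of $\mathcal A$ to the $\lambda$-space, if nonempty, has dimension at least $a-k_0\ge h$. The subspace $\{\lambda:X\lambda\in W'\}$ has dimension at most $k_1<h$. Hence $x\notin W'$ almost everywhere on $\mathcal A$.

*Condition (R2).* Fix $(\lambda,\xi)$ with $x\notin W'$. If $k_1=k_0$, there is nothing to prove. Otherwise $W'\cap\mathcal K=(W\cap\mathcal K)\oplus\operatorname{span}w$ with $w\notin Y$. We must show that $X^\top\Gamma w$ avoids the fixed $k_0$-dimensional space $X^\top\Gamma(W\cap\mathcal K)$.

By (6), the affine map $\Gamma\mapsto X^\top\Gamma w$ has an image of dimension

$$\dim X^\top(Y^\perp)=a-\dim\{z:Xz\in Y\}\ \ge\ a-\dim(Y\cap\mathcal K)=a-k_1\ \ge\ h>k_0 .$$

Here we used $Y\cap\mathcal K=(W\cap\mathcal K)\oplus\operatorname{span}x$, which has dimension $k_0+1=k_1$. So (R2) fails only on a proper affine subspace. □

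**Lemma 4.4 (Uniform Indistinguishability).** *For every $\eta>0$ there is an $r>0$ with the following property. If $\|\Theta\|,\|\zeta\|\le r$, then for every cautious observer the laws of its final history under $\vartheta$ and under $0$ differ by at most $\eta$ in total variation. The observer's own random choices may be included in the history.*

**Proof:** Histories have length at most $n$. Define, by backward induction on the length,

$$F(\vartheta,H):=\min\Big\{M(\vartheta,H),\ M(0,H),\ \inf_U\int F\big(\vartheta,(H,U,y)\big)\,dy\Big\}.$$

The infimum runs over the admissible next choices, and it is $+\infty$ if there are none. Put $F(\vartheta):=\int F(\vartheta,\beta)\,d\beta$.

All these functions are lower semicontinuous. This follows from (M1), Fatou's lemma, and the compactness of the sets of admissible sequences. By (M2) and Lemma 4.3,

$$\int M\big(0,(H,U,y)\big)\,dy=M(0,H)$$

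for every $H$ and every admissible $U$. Hence $F(0,H)=M(0,H)$. Since $X\lambda\ne0$, every point is regular for $\vartheta=0$ and $W=\{0\}$, so $F(0)=1$. Therefore $F(\vartheta)\ge1-\eta$ on a neighborhood of $0$, and this neighborhood does not depend on the observer.

Now fix an observer and condition on its random choices. Its queries and its stopping decision become functions of the observations. Iterating (M2) shows that the law of the final history under $\vartheta$ dominates the measure with density $M(\vartheta,H)$. The density is taken with respect to Lebesgue measure on the observations at which the observer stops.

The two laws thus have common mass at least $\int\min\{M(\vartheta,H),M(0,H)\}$. By backward induction, this integral is at least $F(\vartheta)$. □

### 4.2 The hard instances

Let $L=\lfloor\log_2B\rfloor$ and $n=3a2^L$, and assume $N\ge n$. Take the complete binary tree of depth $L$. Divide the coordinates of $\mathbb R^n$ into three parts:

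- $a$ *common* coordinates, with inclusion matrix $E_\circ\in\mathbb R^{n\times a}$;
- $a$ coordinates for each node $v$, with inclusion matrix $E_v$;
- $a2^L$ *auxiliary* coordinates.

Write $|v|$ for the depth of $v$, and $u\preceq v$ if $u$ is $v$ or an ancestor of $v$. For positive scales with $\delta_{t+1}\le\delta_t/2$, chosen below, define

$$X_v:=E_\circ+\sum_{u\preceq v}\delta_{|u|}E_u,\qquad \mathcal K_v:=\operatorname{range}X_v+\sum_{u\succ v}\operatorname{range}E_u .$$

If $v',v''$ are the children of $v$, then $\mathcal K_{v'},\mathcal K_{v''}\subset\mathcal K_v$. An element of $\mathcal K_v$ is determined by its coordinates on the subtree of $v$. It follows that $\mathcal K_{v'}\cap\mathcal K_{v''}=\{0\}$ and $\mathcal K_{\rm root}\cap\operatorname{range}E_\circ=\{0\}$.

For $|v|=t$, let $\Xi_v$ be the set of $\xi\in\mathcal K_v^\perp$ with $\|\xi\|<\delta_t$ such that, componentwise,

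$$X_u^\top\xi>0\quad\text{and}\quad E_{u'}^\top\xi>0\qquad\text{for all }u\ne v\text{ of depth }t\text{ and all }u'\succ u .$$

The columns of the $X_u$ of depth $t$ and of the deeper $E_{u'}$ are linearly independent. So $\Xi_v$ is nonempty and open in $\mathcal K_v^\perp$. Note that $X_v$, $\mathcal K_v$ and $\Xi_v$ depend only on $\delta_0,\dots,\delta_t$.

Draw a uniform leaf $j_*$, with path $v_0,\dots,v_L=j_*$. Given this path, draw independently a standard Gaussian matrix $Z\in\mathbb R^{n\times N}$, a uniform $\lambda\in(1,2)^a$, and uniform vectors $\xi_t\in\Xi_{v_t}$ for $0\le t\le L$. For each leaf $j$ put

$$\Gamma:=ZZ^\top,\qquad \beta:=\Gamma X_{j_*}\lambda-\sum_{t=0}^L\xi_t,\qquad A_j:=X_j^\top Z,\qquad b_j:=X_j^\top\beta. \tag{7}$$

These are $2^L$ blocks of (2). Any remaining rows are zero, with right-hand side $-1$. The approximate Jacobian $\hat A$ is obtained by replacing every $A_j$ by $E_\circ^\top Z$.

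**Lemma 4.5 (Properties of the Construction).** *Almost surely, (7) is a nondegenerate block instance with active block $j_*$. Given $\varepsilon>0$, one can choose the scales $\delta_t$ and numbers $\alpha_t\in(0,1)$ so that the following hold, where $d_v$ is the concentration for $\mathcal K_v$ and $\alpha_{|v|}$.*

1. *$\|\hat A-A\|\le\varepsilon\|A\|$ with probability at least $39/40$.*
2. *$d_{\rm root}(\operatorname{range}E_\circ)=0$.*
3. *$d_{v'}(W)+d_{v''}(W)\le d_v(W)$ for every $W$ and every node $v$ with children $v',v''$.*
4. *For $|v|=t<L$, Lemma 4.4 holds with $\eta=1/60$ and $r=2\delta_{t+1}$ for the data $\mathcal K_v$, $X_v$, $\alpha_t$ and the law of $(\Gamma,\lambda,\xi_t)$ given $v_t=v$.*

**Proof:** Put $s_*=A_{j_*}^\top\lambda$. Then $A_js_*-b_j=\sum_tX_j^\top\xi_t$. The $t$th term vanishes if $v_t\preceq j$ and is positive otherwise. So $s_*$ satisfies the optimality conditions of (2), with exactly block $j_*$ active and with multipliers $\lambda>0$. Almost surely $Z$ has full row rank, and then so does $A_{j_*}$.

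Since $\|A_j-E_\circ^\top Z\|\le2\delta_0\|Z\|$, a small $\delta_0$ gives property 1 for all later choices. A small $\alpha_0$ then gives property 2.

Suppose that $\delta_0,\dots,\delta_t$ and $\alpha_t$ are fixed. Since $N\ge n$, the Wishart matrix $\Gamma$ has a continuous density on the positive definite cone. Lemma 4.4 applies at each of the finitely many nodes of depth $t$, with data that do not involve later scales. Choose $\delta_{t+1}\le\delta_t/2$ small enough for property 4.

Next choose $\gamma\in(0,1]$ such that $\|z'+z''\|\ge\gamma(\|z'\|+\|z''\|)$ for all $z'\in\mathcal K_{v'}$, $z''\in\mathcal K_{v''}$ and all siblings $v',v''$ of depth $t+1$. Put $\alpha_{t+1}=\gamma\alpha_t/4$. Let $w'$ and $w''$ lie in subspaces that realize $d_{v'}(W)$ and $d_{v''}(W)$, and put $\sigma=\|w'\|+\|w''\|$. Then

$$\|w'+w''\|\ge\gamma\sigma/2,\qquad \operatorname{dist}(w'+w'',\mathcal K_v)\le\gamma\alpha_t\sigma/4 .$$

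Thus the sum of the two subspaces is direct and qualifies in the definition of $d_v(W)$. This is property 3. □

**Lemma 4.6 (Reduction to Products with $\Gamma$).** *Suppose that an algorithm receives $b$ and $\hat A$ from (7) and makes at most $T\le a2^L$ products. It can be simulated by an observer who receives $\beta$, queries the columns of $E_\circ$, and then makes at most $T$ further queries to $\Gamma$. The joint law of the output and $j_*$ is unchanged.*

**Proof:** Append the rows $E_\circ^\top Z$ to $A$, and regard $\hat A$ as the result of $a$ initial adjoint products. Let $q_1,\dots,q_k$ be obtained by Gram–Schmidt from the forward queries and adjoint answers so far. Reveal also $c_i:=Aq_i$, and put $Q_k:=AA^\top-\sum_{i\le k}c_ic_i^\top$.

The vector $b$ depends on $Z$ only through $\Gamma$. By induction, the law of $A$ given $AA^\top$, $b$, $j_*$ and the past is therefore invariant under the orthogonal maps of $\mathbb R^N$ that fix $q_1,\dots,q_k$. This determines the law of the next step.

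- Suppose that a forward query has a new direction $q_{k+1}$. Then $c_{k+1}$ is distributed as $Af$, where $f$ is an independent uniform unit vector orthogonal to $q_1,\dots,q_k$. This law depends only on $Q_k$ and $k$.
- An adjoint query has the answer $\sum_i(c_i^\top w)q_i+\rho q_{k+1}$, where $\rho^2=w^\top Q_kw$. If $\rho>0$, then $q_{k+1}$ is a uniform unit vector orthogonal to $q_1,\dots,q_k$, and $c_{k+1}=Q_kw/\rho$.

The observer computes $b$ from $\beta$. Let $f_1,f_2,\dots$ be obtained by Gram–Schmidt from the vectors $Z^\top\tilde w$, where $\tilde w$ runs through the observer's queries. The products $\Gamma\tilde w$ determine the Gram–Schmidt coefficients and the vectors $Zf_i$, and hence the vectors $Af_i$. The observer sets $c_i:=Af_i$.

For an adjoint query $w$, it uses the corresponding combination $\tilde w$ of the columns of the $X_j$ and $E_\circ$, so that $Z^\top\tilde w=A^\top w$. It draws $q_{k+1}$ itself. For a forward query with a new direction, it takes for $\tilde w$ an unused auxiliary coordinate vector. Then $Z^\top\tilde w$ is a Gaussian vector independent of $A$ and of everything used so far. In both cases the next step has the law described above. □

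**Theorem 4.7 (Randomized Lower Bound).** *Let $a\ge1$, $B\ge2$, $N\ge3aB$ and $\varepsilon>0$. Suppose that a randomized algorithm receives $b$ and a matrix $\hat A$ and makes at most $T$ products. Suppose also that it names the active block with probability at least $2/3$ on every nondegenerate block instance with $\|\hat A-A\|\le\varepsilon\|A\|$. Then*

$$T\ \ge\ \frac a{20}\lfloor\log_2B\rfloor .$$

*If the algorithm instead returns $s_*$ with probability at least $2/3$, the same bound holds for $T+1$.*

**Proof:** The product $As_*$ reveals the active block, so the second claim follows from the first. We may assume $T\le a2^L$.

Apply the algorithm to (7), with the scales of Lemma 4.5. It succeeds with probability at least $\frac23\cdot\frac{39}{40}=\frac{13}{20}$. Pass to the observer of Lemma 4.6. When it names a leaf $j$, let it also query $h$ columns of $X_j$.

Let $W_k$ be the span of its first $k$ queries, and put

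$$\tau_t:=\inf\{k:\ d_{v_t}(W_k)\ge h\}.$$

Properties 2 and 3 give $a+h\le\tau_0\le\dots\le\tau_L$. On success, $\tau_L\le a+T+h$.

For $t<L$, let $\mathcal E_t$ be the event that $\tau_t<\infty$ and $d_{v_{t+1}}(W_{\tau_t})>h/2$. We claim that

$$\Pr(\mathcal E_t)\le\tfrac12+\tfrac1{60}. \tag{8}$$

Condition on $v_t=v$, and stop the observer just before query number $\tau_t$ is answered. The stopped observer is cautious for $\mathcal K_v$. Count $\xi_0,\dots,\xi_{t-1}$ among its own random choices. Its input is then (5) with

$$X=X_v,\qquad \xi=\xi_t,\qquad \Theta=X_{j_*}-X_v,\qquad \zeta=\sum_{t'>t}\xi_{t'} .$$

Both $\|\Theta\|$ and $\|\zeta\|$ are at most $2\delta_{t+1}$. Conditionally on $j_*$ and $\zeta$, property 4 shows that the law of the stopped history is within $1/60$ of a law that depends on neither.

The stopped history determines whether $\tau_t$ is finite, and if so it determines $W_{\tau_t}$. Since $d_v(W_{\tau_t})=h$, at most one child of $v$ has concentration above $h/2$, by property 3. The true child $v_{t+1}$ is uniform. This proves (8).

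On success, every $t$ for which $\mathcal E_t$ fails has $\tau_{t+1}-\tau_t\ge h/2$. Since $\tau_L-\tau_0\le T$, at least $L-2T/h$ of the events $\mathcal E_t$ occur. Taking expectations gives

$$\tfrac{13}{20}\,(L-2T/h)\le\tfrac{31}{60}L .$$

Hence $T\ge hL/10\ge aL/20$. □

**Corollary 4.8 (Complexity of Exact Steps).** *Let $N\ge3P$. Consider the least worst-case expected number of products among algorithms that return $s_*$ with probability one.*

1. *On block instances with $B\ge2$, it is $\Theta(a\log B)$.*
2. *Let $P\ge2a$, and suppose only that (2) is feasible and has a multiplier vector with at most $a$ nonzero entries. Then it is $\Omega(a\log(P/a))$ and $O(a^2\log(eP/a))$. For fixed $a$, it is thus $\Theta(\log P)$.*

**Proof:** For the lower bounds, truncate the algorithm at three times its worst-case expected cost and apply Theorem 4.7. In the second case use $\lfloor P/a\rfloor$ blocks and pad with inactive zero rows. Small parameter values are covered because $b$ alone does not determine $s_*$, so at least one product is needed. The upper bounds follow from Theorem 3.2. In the second case take for $\mathcal J$ all subsets of size $a$. □

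## 5 Deterministic Improvement Algorithms

The exactness condition [13, (18)] requires that the step satisfy the linearized constraints. For deterministic methods, even a smaller violation than that of the zero step is expensive.

**Theorem 5.1 (Deterministic Lower Bound).** *Let $b=(1,\dots,1)^\top$, and let a deterministic algorithm in the sense of Definition 2.1 make at most $T<\min\{N,P-1\}$ products. Then there is a matrix $A$ for which (2) is feasible, $\|s_*\|=1$, exactly one constraint is active, and the output $s$ satisfies $\max_i(b-As)_i\ge1$.*

**Proof:** We answer the queries with a provisional matrix $\bar A$. Let $W$ be the span of the adjoint queries. We maintain vectors $p\in\mathbb R^N$ and $y,\nu\in\mathbb R^P$, and an index set $S$. We also maintain a subspace $V\subset\mathbb R^N$ that contains $p$, the rows of $\bar A$ and the forward queries. With $r:=y-\bar Ap$ and $\rho:=1-\|p\|^2$, the invariants are:

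- (a) For $i\notin S$, row $i$ of $\bar A$ is $p^\top$ and $y_i=1$. For $i\in S$, we have $y_i>1$. Moreover, $\rho>0$ and $r\perp W$.
- (b) We have $\nu>0$, $\bar A^\top\nu=0$ and $\nu\notin W$. Restriction to $S$ maps $W+\operatorname{span}\nu$ bijectively onto $\mathbb R^S$.
- (c) $\operatorname{range}\bar A\cap W^\perp=\{0\}$.

Initially $\bar A$, $p$, $V$ and $W$ are zero, $\nu=b$, $S=\{1\}$ and $y=(2,1,\dots,1)^\top$. By (b), any values prescribed outside $S$ extend to a vector in $W^\perp$, and its inner product with $\nu$ can be prescribed as well.

A forward query is answered with $\bar A$ and added to $V$. An adjoint query in $W$ is answered with $\bar A$. For an adjoint query $w\notin W$, put $W'=W+\operatorname{span}w$ and proceed in three steps.

1. Since $W'^\perp\ne\{0\}$, (c) implies $\ker\bar A^\top\not\subset W'$. If $\nu\in W'$, replace $\nu$ by a nearby positive vector in $\ker\bar A^\top\setminus W'$. In either case, $W'+\operatorname{span}\nu$ contains the old space in (b) with codimension one.
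2. Add one index $i$ to $S$ to restore bijectivity. Raise $y_i$ by adding to $y$ a small positive multiple of a vector in $W^\perp$ that agrees with the $i$th unit vector outside the old $S$.
3. If now $w^\top r\ne0$, choose $r'\perp W'$ with entries $\rho/2$ outside $S$ and with $\nu^\top r'=\nu^\top r$. Choose a unit vector $q\perp V$, put $u=\sqrt{\rho/2}$, and update
$$\bar A\leftarrow\bar A+(r-r')q^\top/u,\qquad p\leftarrow p+uq,\qquad V\leftarrow V+\operatorname{span}q .$$

Then answer with $\bar A$ and replace $W$ by $W'$. After an update the new residual is $r'$, so (a) and (b) persist. To check (c), suppose that $\bar A_{\rm old}x+t(r-r')\perp W'$. Since $r-r'$ is orthogonal to the old $W$, the old invariant gives $\bar A_{\rm old}x=0$. Then $w^\top(r-r')\ne0$ gives $t=0$.

Each update has its left factor orthogonal to all earlier adjoint queries and its right factor orthogonal to all earlier forward queries. So it preserves all earlier answers.

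When the algorithm outputs $s$, we have $\dim V\le T<N$ and $|S|\le T+1<P$. Choose $j\notin S$, and raise $y_i$ as in step 2 for all other $i\notin S$. Choose a unit vector $q\perp V$ with $q^\top s\le0$, and put

$$A:=\bar A+rq^\top/\sqrt\rho .$$

This matrix is consistent with all answers. Its $j$th row is the unit vector $s_*:=p+\sqrt\rho\,q$, and $As_*=y$. Thus $s_*$ solves (2), and only constraint $j$ is active. Finally,

$$\nu^\top As=(\nu^\top y)(q^\top s)/\sqrt\rho\le0 .$$

Since $\nu>0$, some component of $As$ is nonpositive. □

## 6 Conclusions and Outlook

The results show how far the Improvement Algorithm of [13] can be made cheaper. Without prior information, forming the Jacobian is optimal to within one product among deterministic methods. With one active block out of $B$, randomization lowers the cost of an exact projection to $O(a\log B)$. For $N\ge3aB$ this order cannot be improved, however accurate the current Jacobian approximation is. In particular, an Improvement Algorithm that delivers exact projections with a bounded number of products per iteration, as with the rank-one updates of [9], needs $K=\Omega(a\log B)$ in the worst case.

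Three limitations remain. The scales in Sect. 4 come from a compactness argument, so we have no explicit bound on the conditioning of the hard instances. Theorem 4.7 concerns the projection and its active set, and it does not cover the weaker task of finding any feasible step. Finally, without known block structure, the bounds of Corollary 4.8 differ by a factor of $a$, and Algorithm I then enumerates $\binom Pa$ sets between products.

## References

[1] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *Conference on Learning Theory*, 2020.

[2] T.M. Chan. Geometric applications of a randomized optimization technique. *Discrete Comput. Geom.*, 22:547–567, 1999.

[3] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *IEEE Symposium on Foundations of Computer Science*, 2023.

[4] K.L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42:488–499, 1995.

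[5] K.R. Davidson and S.J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, pages 317–366. North-Holland, 2001.

[6] M. Dereziński, E.N. Epperly, and R.A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[7] H. Federer. *Geometric Measure Theory.* Springer, 1969.

[8] R. Fletcher, N. Gould, S. Leyffer, Ph. Toint, and A. Wächter. Global convergence of a trust-region SQP-filter algorithm for general nonlinear programming. *SIAM J. Optim.*, 13(3):635–659, 2002.

[9] A. Griewank and A. Walther. On constrained optimization by adjoint-based quasi-Newton methods. *Optim. Methods Softw.*, 17:869–889, 2002.

[10] I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

[11] G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990.

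[12] M. Pilanci and M.J. Wainwright. Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares. *J. Mach. Learn. Res.*, 17(53):1–38, 2016.

[13] A. Walther and L. Biegler. On an inexact trust-region SQP-filter method for constrained nonlinear optimization. Preprint, October 14, 2014.

[14] W. Wu and C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.
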